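# Approximate Online Marginalization over Trees: Two Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical cover maintains exact marginals in a tree-structured Markov random field on $n$ vertices in $O(\log n)$ time per data update. We ask when approximate marginals are cheaper. The answer depends on the branching factor $b$ of the tree and on the Birkhoff contraction coefficient $\lambda$ of the edge matrix. We show that i) deterministic algorithms can beat logarithmic time exactly when $b\lambda\le1$; ii) a randomized algorithm that adds complex noise to its messages takes $O(\log\log n)$ time whenever $b\lambda^2\le1$; and iii) when $b\lambda^2>1$, every algorithm needs logarithmic time, even at constant accuracy. For the Ising model these are the uniqueness and Kesten–Stigum thresholds. The lower bounds are unconditional and hold in the cell-probe model.

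## 1 Introduction

Herbster, Pasteris and Vitale [1] study a Markov random field on a fixed tree $T$ with fixed positive symmetric edge matrices, where data updates and prediction requests arrive online. They serve each operation exactly, in time proportional to the height $\chi^*(T)$ of an optimal hierarchical cover. On a complete $b$-ary tree this height is $\Theta(\log n)$.

Their setting suggests that one might do better. The matrices are positive, so the effect of an update decays geometrically with distance. Moreover, their application to multi-task allocation tolerates small errors. We therefore ask: *for which edge matrices can approximate marginals be maintained faster than the cover height?*

The difficulty is that many negligible effects can add up. A vertex may have $b^j$ descendants at distance $j$, each with influence up to $\lambda^j$. We show that the sum of these influences governs deterministic algorithms, and the sum of their squares governs randomized ones. Between the two thresholds, randomization gives an exponential speed-up.

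Section 2 defines the model and states the classification. Section 3 gives the randomized algorithm and Section 4 the lower bounds, which are proved in the appendix. Section 5 returns to the allocation problem.

**Previous work.** Exact online inference in logarithmic time is due to Delcher et al. [2]; see also [1, 3]. Truncating belief propagation under correlation decay is standard [4, 5], and our case $b\lambda\le1$ is an instance of it. Feng et al. [6] maintain approximate marginals on general graphs under the Dobrushin–Shlosman condition. These approximation results concern the uniqueness regime, whereas our algorithm works beyond it, for worst-case data. Jain et al. [7] show that bounded-memory message passing cannot reconstruct down to the Kesten–Stigum bound [8]. That is a static, average-case result about a restricted class of algorithms. We know of no earlier threshold theorem for the cost of online inference.

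We borrow several tools. The rule by which we keep or reflect a perturbation is the lazy-leader coupling of Kalai and Vempala [9]. Imaginary noise has been used to cancel bias in measurement-error models [10]. The lower bounds use the information-transfer method of Pătraşcu and Demaine [11] and a variant of the simulation of Pătraşcu and Thorup [12]. They also use a direct-sum argument for conditional variance, an idea we take from the gap-majority lemma of Sawettamalya and Yu [13]. We prove the versions we need.

## 2 Approximate online marginalization

**Preliminaries.** Let $T$ be a rooted tree with $n$ vertices, each with at most $b\ge2$ children. Every edge carries the same positive symmetric $k\times k$ matrix $\theta$. Every vertex $v$ carries a nonzero data row $d_v\in[0,\infty)^k$. A labeling $\mu$ has probability
$$p(\mu)\propto\prod_{(u,v)\in E(T)}\theta_{\mu(u)\mu(v)}\prod_{v}d_{v,\mu(v)} .$$
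An **update** replaces one row. A **request** asks for the marginal $p(v\to\cdot)$ at one vertex. The **Birkhoff coefficient** of $\theta$ is
$$\lambda:=\frac{\sqrt\Gamma-1}{\sqrt\Gamma+1},\qquad\text{where }\Gamma:=\max_{a,a',c,c'}\frac{\theta_{ac}\theta_{a'c'}}{\theta_{ac'}\theta_{a'c}} .$$
For the Ising model at inverse temperature $\beta>0$ it equals $\tanh\beta$. Hidden constants may depend on $b$ and $\theta$, and we assume throughout that $n$ is large.

**Definition 1.** *An answer is **$\varepsilon$-accurate** if each entry is within a factor $e^{\pm\varepsilon}$ of the true marginal. A deterministic algorithm must always be $\varepsilon$-accurate. A randomized algorithm must be $\varepsilon$-accurate with probability at least $2/3$ on each request of any sequence fixed in advance. An algorithm has **cost** $t$ if each operation takes expected time at most $t$.*

Our upper bounds count arithmetic operations, including $\exp$ and $\log$, and also hold with $O(\log n)$-bit numbers. Our lower bounds count only memory accesses.

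**Theorem 2.** *Fix $b$, $\theta$ and a sufficiently small constant $\varepsilon>0$. The optimal cost, in the worst case over trees with at most $n$ vertices, is as follows.*

| Regime | Deterministic | Randomized |
|---|---|---|
| $\lambda\le 1/b$ | $O(1)$ | $O(1)$ |
| $1/b<\lambda\le1/\sqrt b$ | $\Theta(\log n)$ | $O(\log\log n)$ |
| $\lambda>1/\sqrt b$ | $\Theta(\log n)$ | $\Theta(\log n)$ |

The $O(\log n)$ bounds are those of [1, 2]. At bounded degree they need only sums and products of nonnegative numbers and a final normalization, so $O(\log n)$-bit floating point suffices. The first row is proved at the end of this section. The rest follows from Theorems 5 and 8.

**Messages.** For $x\in\mathbb C^k$ let $\|x\|:=\max_{a,c}|x_a-x_c|$, and define
$$G_v(x)_a:=\log\frac{\sum_c\theta_{ac}\,d_{v,c}\,e^{x_c}}{\sum_c\theta_{1c}\,d_{v,c}\,e^{x_c}} .$$
Belief propagation sends $m_v:=G_v(x_v)$ from $v$ to its parent, where $x_v$ is the sum of the messages from the children of $v$. We extend Birkhoff's contraction bound to the convex strip $U_s:=\{x:\|\operatorname{Im}x\|<s\}$.

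**Lemma 3.** *There is a constant $C_0$ such that for $0<s\le1$ and all data, $G_v$ is holomorphic and of size $O(1)$ on $U_s$, and*
$$\|G_v(x)-G_v(x')\|\le(\lambda+C_0s)\|x-x'\|\qquad(x,x'\in U_s).$$
*For real $x,x'$ the factor is $\lambda$.*

*Proof.* Adding a constant to all coordinates does not change $G_v$, so assume $|\operatorname{Im}x_c|<s/2$ for all $c$. Each sum in $G_v$ is then its value at $\operatorname{Re}x$ times a factor $1+O(s)$ with real part at least $\cos(1/2)$. This gives holomorphy and boundedness.

Let $p_a(c)\propto\theta_{ac}d_{v,c}e^{x_c}$, normalized to sum to one. The derivative of $G_v(x)_a-G_v(x)_{a'}$ in direction $z$ is $\sum_c(p_a(c)-p_{a'}(c))(z_c-z_1)$. For real $x$, the odds of any event under $p_a$ and $p_{a'}$ differ by a factor at most $\Gamma$. Their total variation distance is therefore at most
$$\max_{o>0}\Big(\frac{\Gamma o}{1+\Gamma o}-\frac{o}{1+o}\Big)=\lambda .$$
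An optimal coupling bounds the derivative by $\lambda\|z\|$. Passing from $\operatorname{Re}x$ to $x$ changes each $p_a$ by $O(s)$ in $\ell_1$. Integrating along the segment from $x$ to $x'$ finishes the proof. $\square$

**Lemma 4.** *Given vectors $\hat m_v$ with $\|\hat m_v-m_v\|\le\tau$ for all $v$, any request can be answered with accuracy $O(\tau+\lambda^j)$ in time $O(j)$, for any $j\ge1$.*

*Proof.* Take real parts. The downward message from $w$ to a child is $G_w$ applied to the sum of the other messages into $w$. Compute these messages along the path to the requested vertex. Start $j$ levels above it, or at the root if that is nearer, with incoming downward message zero. The initial error is $O(1)$, and each step turns error $e$ into at most $\lambda(e+b\tau)$. The marginal is proportional to the data row times the exponential of the sum of the incoming messages. $\square$

**The case $b\lambda\le1$.** Put
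$$g(z):=\operatorname{artanh}(\lambda\tanh z),\qquad\text{so that}\qquad g'(z)=\frac{\lambda}{1+(1-\lambda^2)\sinh^2z}.$$
For real $x,x'$, the sharpened Birkhoff inequality [14, Theorem 2.6] gives $\|G_v(x)-G_v(x')\|/4\le g(\|x-x'\|/4)$. If $b\lambda\le1$ then $bg(z)<z$ for all $z>0$, so the iterates of $bg$ tend to zero. Hence there is a $j$, independent of $n$, such that ignoring descendants at distance more than $j$ changes a message by at most $\tau$. Store at each vertex its messages truncated at distances $0,\dots,j$. An update changes $O(j^2)$ of them, and Lemma 4 gives the first row of Theorem 2.

## 3 Lazy propagation with complex noise

We would like to stop an update once its effect is small. This leaves an error in the stored message, which can be made random with mean zero. However, real noise of size $r$ acquires a bias of order $r^2$ when it passes through the nonlinear map $G_v$. Such biases can grow by a factor $b\lambda$ per level. We therefore make the error uniform on a complex disc. By the mean value property, a holomorphic map then introduces no bias.

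**Theorem 5.** *Let $b\lambda^2\le1$ and $\varepsilon,\delta\in(0,1/2)$. The algorithm in Figure 1 takes $O(n)$ time to initialize, $O(\log(1/\varepsilon))$ time per request, and expected time*
$$O\big(\log\log(n/\delta)+\log(1/\varepsilon)\big)$$
*per update. At any given time, with probability at least $1-\delta$, its answers at all vertices are $\varepsilon$-accurate.*

For a sufficiently large constant $C_1$, set
$$s:=\frac1{\log n},\qquad\Lambda:=\frac1{\sqrt b}+C_0s\le\frac34,\qquad\tau:=\min\Big(\frac s4,\frac{\varepsilon}{C_1}\Big),\qquad r:=\frac{\tau}{C_1\log(n/\delta)} .$$
Choose an integer $q$ with $(1+4k)(3/4)^q\le1/2$. A **checkpoint** is a non-root vertex whose depth is a multiple of $q$. Each checkpoint $v$ holds a noise vector $\xi_v$ in the polydisc $P:=\{\xi\in\mathbb C^k:\max_a|\xi_a|\le r\}$. At other vertices $\xi_v=0$. Outside $U_s$ we set $G_v:=0$. The algorithm maintains
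$$x_v(\xi)=\sum_{u\text{ child of }v}m_u(\xi),\qquad m_v(\xi)=G_v(x_v(\xi))+\xi_v .\tag{1}$$

> **Initialization:** Draw the checkpoint noises independently and uniformly from $P$. Evaluate (1) bottom-up.
>
> **Update** (vertex $v$, row $d$): Set $d_v\leftarrow d$. While $v$ is not the root:
> 1. $z\leftarrow G_v(x_v)$.
> 2. If $v$ is a checkpoint and $m_v-z\in P$, set $\xi_v\leftarrow m_v-z$ and stop.
> 3. Otherwise set $\xi_v\leftarrow-\xi_v$ and $m_v\leftarrow z+\xi_v$.
> 4. Move $v$ to its parent and recompute $x_v$.
>
> **Request:** Apply Lemma 4 to the stored messages, with $j=O(\log(1/\varepsilon))$.

Figure 1: Lazy propagation with complex noise.

**Lemma 6.** *Fix the data, and let the checkpoint noises be independent and uniform on $P$. With probability at least $1-\delta/n$, every vertex satisfies $\|x_v(\xi)-x_v(0)\|\le\tau$.*

*Proof.* Start from zero noise and insert the noises one at a time, in a fixed order. Stop as soon as the claimed inequality fails at some vertex.

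Suppose we have not stopped, and insert $\xi_w$. Only the proper ancestors $v$ of $w$ have $x_v$ changed. By Lemma 3 and induction up the path, the ancestor at distance $j$ moves by at most $2r\Lambda^{j-1}$. It stays in $U_s$, because $x_v(0)$ is real and $\tau+2r<s$. Thus the new $x_v$ is holomorphic in $\xi_w$ on a neighbourhood of $P$, and its mean over $P$ is its value at $\xi_w=0$.

For each $v$ the stopped process is therefore a martingale. Its squared increment bounds sum to at most
$$4r^2\sum_{j\ge1}\min(b^j,n)\Lambda^{2j-2}=O(r^2\log n).$$
Indeed $b\Lambda^2=1+O(1/\log n)$, so the terms with $j\le1+\log_bn$ are $O(1)$, and the later ones decay geometrically. Apply Azuma's inequality to the real and imaginary parts of each difference of two coordinates. The probability of stopping is at most $4nk^2\exp\big(-\Omega(\tau^2/(r^2\log n))\big)\le\delta/n$. $\square$

**Lemma 7.** *After any fixed sequence of updates, the checkpoint noises are independent and uniform on $P$. Each update takes expected time $O(\log(1/r))$.*

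*Proof.* Suppose an update changes $G_v(x_v)$ by $\Delta$ at a checkpoint $v$, where $\Delta=0$ if $v$ is not reached. The noise $\xi_v$ becomes $\xi_v-\Delta$ if that point lies in $P$, and becomes $-\xi_v$ otherwise. The translation maps $E:=P\cap(P+\Delta)$ onto $-E$, and the reflection maps $P\setminus E$ onto $P\setminus(-E)$. So for fixed $\Delta$ the uniform law is preserved.

Order the checkpoints with descendants first. Then $\Delta$ depends only on earlier old noises, and these also determine the earlier new noises. Each new noise is thus uniform conditionally on its predecessors. This proves the first claim by induction on the updates.

Now let $u_0,u_1,\dots$ be the path upward from the updated vertex, and let $\Delta_i$ be the change in $G_{u_i}(x_{u_i})$. Redefine $\Delta_i:=0$ if any of $x_{u_0},\dots,x_{u_i}$ lies outside $U_s$ before or after the update. Then $\Delta_i$ is independent of the old $\xi_{u_i}$, and $\|\Delta_0\|=O(1)$.

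At an ordinary vertex, $\|\Delta_{i+1}\|\le\Lambda\|\Delta_i\|$. At a checkpoint, every coordinate of $\Delta_i$ has modulus at most $\|\Delta_i\|$, since the first coordinate is zero. Shifting a disc of radius $r$ by $z$ uncovers at most a fraction $|z|/r$ of it. So the reflection occurs with conditional probability at most $k\|\Delta_i\|/r$, and it changes the message by at most $\|\Delta_i\|+4r$. Hence
$$\mathbb E\|\Delta_{i+1}\|\le\Lambda(1+4k)\,\mathbb E\|\Delta_i\|$$
at a checkpoint. By the choice of $q$, $\mathbb E\|\Delta_i\|=O(2^{-i/q})$.

By Lemma 6, some $x_v$ lies outside $U_s$ before or after the update with probability at most $2/n$. This event contributes $O(1)$ to the expected time. Apart from it, the loop passes checkpoint $u_i$ with probability at most $\min(1,O(2^{-i/q}/r))$. These probabilities sum to $O(\log(1/r))$. $\square$

*Proof of Theorem 5.* By Lemmas 3, 6 and 7, with probability at least $1-\delta$ every stored message is within $\tau+2r$ of the true one. Lemma 4 gives the accuracy and Lemma 7 the update time. $\square$

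**Finite precision.** For $\varepsilon,\delta\ge n^{-O(1)}$, round the values of $G_v$ to a complex grid of mesh $n^{-C}$, and replace $P$ by its grid points. Sums are then exact, and the map in Lemma 7 is still a bijection. The state depends only on the current data and noise, so rounding errors do not accumulate over time. The discrete noise can be coupled to the continuous noise within $O(n^{-C})$, except with probability $O(n^{-C}/r)$ per vertex. The estimates above change by $n^{O(1)-C}$, so $O(\log n)$ bits suffice.

## 4 Logarithmic lower bounds

In the cell-probe model the memory has $n^{O(1)}$ cells of $O(\log n)$ bits, and only reads and writes are charged. The algorithm knows $T$ and $\theta$ and has free access to its random string. Each data entry is either $0$ or $e^z$, where $z$ is a multiple of $n^{-2}$ and $|z|\le n$.

**Theorem 8.** *For each $b$ and $\theta$ there is an $\varepsilon>0$ such that on the complete $b$-ary tree:*

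1. *if $b\lambda^2>1$, every randomized algorithm has cost $\Omega(\log n)$;*
2. *if $b\lambda>1$, every deterministic algorithm has cost $\Omega(\log n)$.*

*This holds even if all requests are at the root and the allowed error $\varepsilon$ is additive.*

An answer of constant accuracy reveals only a constant number of bits, and the interaction between two deep updates is polynomially small. The proof therefore uses the upper half of the tree as an amplifier. We place $N=b^D$ small blocks below depth $D$ and update their leaves in bit-reversal order. A fast algorithm cannot know the outputs of most blocks to high precision.

We then add data that cancel each block's output up to a tiny residual. Residuals with random signs are amplified by $(\lambda\sqrt b)^D$, so for $b\lambda^2>1$ they change the root marginal by a constant. Against a deterministic algorithm we can make all residuals push in the same direction, and the amplification becomes $(\lambda b)^D$.

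## 5 Faster multi-task allocation

In the allocation problem of [1], trial $i$ presents a task $v^i\in V(T)$. The learner predicts a distribution $\hat p^i$ on the labels, receives $y^i\in[0,1]^k$, and loses $y^i\cdot\hat p^i$. We predict with Figure 1 and then multiply each $d_{v^i,a}$ by $e^{-\eta y^i(a)}$, where $\eta>0$.

**Corollary 9.** *Let $b\lambda^2\le1$, and let $p^1$ be the initial law of the labeling. On any fixed sequence of $\ell\ge3$ trials, this learner takes expected time $O(\log\log(n\ell)+\log(1/\varepsilon))$ per trial, and for every labeling $\mu$,*
$$\mathbb E\sum_{i=1}^\ell y^i\cdot\hat p^i\le\frac{e^{\varepsilon}}{1-e^{-\eta}}\Big(\eta\sum_{i=1}^\ell y^i(\mu(v^i))+\ln\frac1{p^1(\mu)}\Big)+1 .$$

*Proof.* With exact marginals this is HEDGE over all labelings [1, Appendix C]. It satisfies the bound without the factor $e^\varepsilon$ and the final term [15, Theorem 2]. The updates do not depend on our predictions, so Theorem 5 applies with $\delta=1/\ell$. $\square$

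Two questions remain open. We do not know whether the $\log\log n$ term is necessary. Also, Theorem 8 bounds the expected time of individual operations, and we have not proved it for amortized time.

# Technical Appendix

## A Proof of Theorem 8

### A.1 Preliminaries

**Reduction to the Ising model.** Choose $a,a',c,c'$ attaining $\Gamma$. Using zero data entries, restrict vertices of even depth to $\{a,a'\}$ and vertices of odd depth to $\{c,c'\}$. Identify each pair with the spins $\pm1$. Since $\theta$ is symmetric, the logarithm of each edge factor is $\frac14\log\Gamma$ times the product of its spins, plus terms depending on at most one spin. The data can cancel those terms.

We obtain an Ising model with arbitrary fields $h_v$. The mean spin at the root is $\tanh X_{\rm root}$, where
$$X_v=h_v+\sum_{u\text{ child of }v}g(X_u).$$
Fields that we do not specify are zero. We analyze real-valued fields and give the algorithm rounded data, which changes marginals by $O(1/n)$. We also round its answers to multiples of $1/n$.

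**Blocks.** Let $D$ be half the height of $T$, rounded down. Call the $N=b^D$ vertices at depth $D$ **sites**. Each part of the proof will choose a scale $\nu=n^{-\Theta(1)}$. Put $M:=\nu^{-1/10}$. For a large constant $K$, let $H$ be the largest integer with $K^H\le M$ and $H\le D-2$. Then $H=\Theta(\log n)$.

A **block** is a complete binary subtree of height $H$. Its internal vertices have field $1-2g(1)$. Leaf $i\in[0,2^H)$ has field $1+\nu^{2/5}z_i$, with $z_i\in[0,1]$. It is reached from the top by reading the binary digits of $i$, least significant first. The block's **output** is $Y:=g(X_{\rm top})$.

An **aligned pair** of length $L=2^j$, where $H/2\le j<H$, consists of the intervals $I=[2mL,(2m+1)L)$ and $J=I+L$ inside $[0,2^H)$, for an integer $m$. Note that $L,M\ge n^{\Omega(1)}$.

Call a function of $(x,y)$ **separable** if it is a function of $x$ plus a function of $y$.

**Definition 10.** *A function $f$ on $[0,1]^L\times[0,1]^L$ is **hard** if $|f|\le n^{O(1)}$ and $|f-\tilde f|\le1/M$, where $\tilde f$ is $x^\top Ay$ plus a separable function and $|\det A|\ge M^L$.*

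**Lemma 11.** *Take an aligned pair and fix the $z_i$ outside $I\cup J$. Then $Y/\nu$ is a hard function of $x=(z_i)_{i\in I}$ and $y=(z_i)_{i\in J}$. Moreover, $Y=g(1)+o(1)$ uniformly.*

*Proof.* At $z=0$ every vertex of the block has $X=1$. The first three derivatives of $g$ are bounded. By the chain rule and induction on height, the first three derivatives of $Y$ in the leaf fields are at most $K^H$ along any direction of supremum norm one. Hence $|Y-g(1)|\le M\nu^{2/5}=o(1)$. Likewise, $Y/\nu$ is within $M\nu^{6/5}/\nu=1/M$ of its quadratic Taylor polynomial.

At $z=0$, the mixed derivative of $Y$ in two distinct leaf fields has one term $g''(1)g'(1)^{2H-l}$ for each common ancestor, where $l$ is its depth in the block. The bilinear part of the polynomial therefore has matrix
$$A=\nu^{-1/5}g''(1)\sum_{l=0}^{j}g'(1)^{2H-l}B_l,\qquad B_l(i,i'):=\mathbf 1[i\equiv i'\bmod 2^l],\quad 0\le i,i'<L .$$
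Each $B_l$ is positive semidefinite, $B_j$ is the identity, and $g''(1)<0$. For large $K$, every singular value of $A$ is thus at least $\nu^{-1/5}K^{-H}\ge M$. $\square$

**Hard functions on large rectangles.** For a density $p$ on a unit cube, write $\mathrm{KL}(p):=\int p\log p$. A density on $[0,1]^L$ is **spread** if $\mathrm{KL}(p)\le(L\log M)/100$. Let $\varphi(z)\propto(1+z^2)^{-3}$ be a probability density on $\mathbb R$. It is even, is at most one, and has a finite fourth moment.

**Lemma 12.** *Let $f$ be hard, and let $(x,y)$ have a density whose marginals $p_1,p_2$ are spread.*

1. *If $x$ and $y$ are independent, then $\Pr(|f|>1/100)\ge1/3$.*
2. *If the density has the form $\alpha(x)\beta(y)\varphi(f(x,y))$, then $\mathbb E(f-F)^2\ge c_0$ for every separable $F$, where $c_0>0$ is an absolute constant.*

*Proof.* Write $\mathrm e(z):=e^{2\pi iz}$. The Cauchy–Schwarz inequality and Plancherel's theorem give, for $u\ge1$ and square-integrable $\alpha,\beta$,
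$$\Big|\iint\alpha(x)\beta(y)\,\mathrm e(u\,x^\top Ay)\,dx\,dy\Big|\le M^{-L/2}\|\alpha\|_2\|\beta\|_2 .\tag{2}$$
A separable term in the phase can be absorbed into $\alpha$ and $\beta$.

Call $\{p_i\le M^{L/8}\}$ the core of $p_i$. Since $\int p_i(\log p_i)_+\le\mathrm{KL}(p_i)+1$, Markov's inequality gives each core probability at least $0.9$. Their product $\mathcal C$ has probability at least $0.8$.

For part 1, apply (2) on $\mathcal C$ to get $|\mathbb E\,\mathrm e(f)|\le0.2+M^{-L/4}+2\pi/M$. If $\Pr(|f|\le1/100)>2/3$, the real part of this expectation would exceed $0.3$, a contradiction.

For part 2, let $\varphi_{\min}\ge n^{-O(1)}$ be the infimum of $\varphi(f)$. We have
$$p_1(x)\ge\varphi_{\min}\,\alpha(x)\!\int\!\beta,\qquad p_2(y)\ge\varphi_{\min}\,\beta(y)\!\int\!\alpha,\qquad\int\!\alpha\int\!\beta\ge1 .$$
Hence $\alpha(x)\beta(y)\le M^{L/4}n^{O(1)}$ on $\mathcal C$.

With $\operatorname{sinc}z:=\sin(\pi z)/(\pi z)$, put $\psi(z):=\operatorname{sinc}^6z+\operatorname{sinc}^6(z+\frac12)$. This function is within absolute constant factors of $\varphi$. It satisfies $\psi(z)=\int_{-3}^3\hat\psi(u)\mathrm e(uz)\,du$ with $\hat\psi$ bounded. The measure $m$ with density $\alpha\beta\,\psi(\tilde f)$ on $\mathcal C$ is within absolute constant factors of the given law there. In particular, its mass is at least an absolute constant.

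Expand $\psi$ and apply (2) at the frequencies $u+4\in[1,7]$. This gives
$$\Big|\int\mathrm e\big(4(\tilde f-F)\big)\,dm\Big|\le M^{-L/4}n^{O(1)}=o(1).$$
Since $1-\cos(8\pi z)\le32\pi^2z^2$, the integral $\int(\tilde f-F)^2dm$ is at least an absolute constant. The claim follows from $|f-\tilde f|\le1/M$. $\square$

From now on $x=(x_1,\dots,x_N)$ and $y=(y_1,\dots,y_N)$, with $x_w,y_w\in[0,1]^L$. A **rectangle** is a set $\{x\in R_1,\ y\in R_2\}$. Put $\kappa:=10^{-3}$.

**Lemma 13.** *Let $f_w=f_w(x_w,y_w)$ be hard for each $w$, and let $R$ be a rectangle.*

1. *If $R$ has volume at least $M^{-\kappa NL}$, then at some point of $R$ at least $N/4$ indices satisfy $|f_w|>1/100$.*
2. *Let $Q$ have density proportional to $\prod_w\varphi(f_w)$. If $Q(R)\ge M^{-\kappa NL}$, then $\operatorname{Var}_Q(\sum_wf_w\mid R)\ge c_0N/2$.*

*Proof.* For part 1, draw $(x,y)$ uniformly from $R$. Then $x$ and $y$ are independent. By subadditivity of entropy, the divergences of all the $x_w$ and $y_w$ sum to at most $\kappa NL\log M$. So both marginals are spread for at least $0.9N$ indices. By Lemma 12, the expected number of indices with $|f_w|>1/100$ is at least $0.3N$.

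For part 2, work under $Q(\cdot\mid R)$. Define
$$Z_i:=(x_{<i},y_{>i}),\qquad V_i:=\mathbb E\operatorname{Var}\Big(\sum_{w\ge i}f_w\,\Big|\,x_{<i},y_{\ge i}\Big),\qquad V_{N+1}:=0 .$$
The variance in question is at least $V_1$. Let $B$ be the conditional mean in the definition of $V_i$. It is a function of $(Z_i,y_i)$.

Given $(x_{\le i},y_{>i})$, the density factors into a function of $y_{\le i}$ and a function of $x_{>i}$. So $f_i-B$ and $\sum_{w>i}f_w$ are conditionally independent, and
$$V_i=\mathbb E\Big(f_i-B+\sum_{w>i}f_w\Big)^2\ge\mathbb E(f_i-B-B')^2+V_{i+1},\tag{3}$$
where $B':=\mathbb E[f_i-B\mid Z_i,x_i]$. Given $Z_i$, the function $B+B'$ is separable. Integrating out $x_{>i}$ and $y_{<i}$ shows that the conditional density of $(x_i,y_i)$ has the form required by Lemma 12(2).

It remains to check that the marginals are usually spread. The joint density is at most $M^{\kappa NL}n^{O(N)}\le M^{2\kappa NL}$. By convexity and the chain rule,
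$$\sum_i\mathbb E\,\mathrm{KL}(x_i\mid Z_i)\le\sum_i\mathbb E\,\mathrm{KL}(x_i\mid x_{<i},y)\le2\kappa NL\log M .$$
The same bound holds for the $y_i$, by conditioning on $(x,y_{>i})$. By Markov's inequality, for uniform $i$ and random $Z_i$ both marginals are spread with probability at least $0.6$. Summing (3) and applying Lemma 12(2) proves the claim. $\square$

**From probes to rectangles.** Attach one block below each site, with all $z_i$ initially zero. In round $i=0,\dots,2^H-1$, update leaf $i$ of each block with an independent uniform $z_i$. In part 2 of the theorem each update is also repeated in a mirror block, so a round has at most $2N$ updates.

For an aligned pair $(I,J)$, let $x$ and $y$ collect the values drawn in rounds $I$ and $J$. A **test** consists of $O(N)$ updates and one root request, performed at the end of $J$. It is an alternative continuation of the sequence and is not part of the later rounds.

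Let $W$ be the set of cells written during $I$. Let $W'$ be the set of cells whose first access during $J$ and the test is a read. For a suitable constant $C_2$, put
$$\Phi:=|W|+|W'|+C_2(|W\cap W'|+1)\log n .$$

**Lemma 14.** *Fix the random string, the rounds before $I$, and the test. Let $(x,y)$ have any law $Q$. There is a random variable $\pi$ that determines $\Phi$ and a rectangle $R_\pi\ni(x,y)$, such that:*

1. *given $\pi$, the law of $(x,y)$ is $Q(\cdot\mid R_\pi)$;*
2. *the answer to the test is constant on $R_\pi$;*
3. *with probability at least $0.9$, $Q(R_\pi)\ge2^{-\Phi}/10$.*

*Proof.* Let $C:=W\cap W'$. The variable $\pi$ records $C$, its contents at the end of $I$, the sizes $|W|$ and $|W'|$, and the answer. It also includes a colouring of all $\Sigma$ memory cells. The colouring is uniform subject to $W\setminus C$ being red and $W'\setminus C$ being blue.

Let $R_1$ contain the $x$ that are consistent with the recorded information about $W$. That is, the written set has the recorded size, contains $C$ with the recorded contents, and is otherwise red.

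For any $y$, simulate $J$ and the test from the memory before $I$, with $C$ overwritten by its recorded contents. Let $R_2$ contain the $y$ for which this gives the recorded answer, and the first-read set has the recorded size, contains $C$, and is otherwise blue.

On $R_\pi:=R_1\times R_2$ the simulation agrees with the real execution, because a blue cell outside $C$ was not written during $I$. Conversely, any input that can produce $\pi$ lies in $R_\pi$. Hence
$$\Pr(\pi\mid x,y)=\mathbf 1_{R_\pi}(x,y)\,2^{|W\setminus C|+|W'\setminus C|-\Sigma},$$
which proves 1 and 2.

The part of $\pi$ other than the colouring has a prefix code of length $l(\pi)\le C_2(|C|+1)\log n$. A value violating the inequality in 3 has probability at most $2^{-l(\pi)-\Sigma}/10$. By Kraft's inequality these probabilities sum to at most $1/10$. $\square$

**Lemma 15.** *If the algorithm has cost $t\le c\log n$ for a small enough constant $c$, then there is an aligned pair with the following property. For any test chosen independently of the algorithm's random string,*
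$$\Pr\big(2^{-\Phi}/10\ge M^{-\kappa NL/2}\big)\ge0.9 .$$

*Proof.* We may assume $t\ge1$. Define the transfer of $(I,J)$ as the number of reads during $J$ of cells last written during $I$. Each read counts for at most one aligned pair, so the expected transfers sum to at most $2N2^Ht$. The lengths of the pairs sum to $\Omega(H2^H)$. Some pair therefore has expected transfer $O(NLt/H)$.

The test makes $O(Nt)$ probes in expectation, so $\mathbb E|W\cap W'|=O(NLt/H+Nt)$. Also $\mathbb E(|W|+|W'|)=O(NLt)$. Since $H=\Theta(\log n)$ and $L\ge\log n$, we get $\mathbb E\Phi=O(NLt)$. Now use Markov's inequality and $\log M=\Theta(\log n)$. $\square$

### A.2 Conclusion

In both parts we suppose that the cost is at most $c\log n$ for a small constant $c$, and we use the pair $(I,J)$ from Lemma 15.

*Proof of Theorem 8(1).* Let $\rho:=\lambda\sqrt b>1$ and $\nu:=\sigma\rho^{-D}$, where $\sigma$ is a small constant fixed below. Take $\varepsilon\le\sigma^2$. By taking the median of a constant number of copies, we may assume that the algorithm fails with probability at most $\sigma^4$.

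The top of block $w$ is a child of site $w$. Let $Y_w$ be its output at the end of $J$. The test draws independent $\zeta_w\sim\varphi$ and gives site $w$ the field
$$\omega_w:=\nu\zeta_w-Y_w,$$
so that $X_w=\nu\zeta_w$. Fields outside the input range are clipped, which happens with probability $o(1)$.

We first show that the root is nearly linear in $\zeta$. For a vertex $v$ that is $j$ levels above the sites, put
$$S_v:=\lambda^j\nu\sum_{w\text{ below }v}\zeta_w,\qquad e_j:=\|X_v-S_v\|_{L^2}.$$
Both $X_v$ and $S_v$ are odd functions of the $\zeta_w$ below $v$. So the differences $g(X_u)-\lambda S_u$ at the children $u$ of a vertex are independent with mean zero. Moreover, $g$ is $\lambda$-Lipschitz, $|g(z)-\lambda z|=O(z^2)$, and $\|S_v\|_{L^4}=O(\nu\rho^j)$. Therefore
$$e_0=0,\qquad e_{j+1}\le\rho\,e_j+O(\nu^2\rho^{2j}).$$
Since $\rho>1$, this gives $e_D=O(\sigma^2)$. At the root, $S_{\rm root}=\sigma N^{-1/2}\sum_w\zeta_w$. As $|\tanh z-z|\le z^2$, the algorithm's estimate $\hat S\in[-1,1]$ of the mean spin satisfies
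$$\mathbb E(\hat S-S_{\rm root})^2\le C_3\sigma^4\tag{4}$$
for large $n$, where $C_3$ depends only on $b$ and $\lambda$.

Now condition on the random string, the rounds before $I$, and $\omega$. The test is then fixed. The pair $(x,y)$ has density proportional to $\prod_w\varphi(f_w)$, where $f_w:=(Y_w+\omega_w)/\nu$ equals $\zeta_w$. Call this law $Q$. With probability $1-o(1)$ all $|\zeta_w|\le N$. In that case each $f_w$ is polynomially bounded on its whole cube, and so is hard by Lemma 11.

Apply Lemmas 14 and 15, and Markov's inequality to (4). The exceptional events have total probability at most $0.3+o(1)$. So for some conditioning and some $\pi$, the $f_w$ are hard, $Q(R_\pi)\ge M^{-\kappa NL}$, and the conditional mean squared error is at most $10C_3\sigma^4$. The answer is constant on $R_\pi$, so
$$\operatorname{Var}_Q\Big(\sum_wf_w\,\Big|\,R_\pi\Big)\le10C_3\sigma^2N .$$
For $\sigma^2<c_0/(20C_3)$ this contradicts Lemma 13(2). $\square$

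*Proof of Theorem 8(2).* Choose $\rho\in(1,b\lambda)$, and choose $a^*>0$ such that $bg(z)\ge\rho z$ on $[0,a^*]$. Put $\nu:=\rho^{-D/3}$.

Select two children $w^+,w^-$ of each site $w$. Hang block $w$ below $w^+$. Below $w^-$ hang a mirror block with all fields negated, whose output is $-Y_w$. Let $\omega_w$ be $-Y_w$ rounded to a multiple of $n^{-2}$. The test gives $w^\pm$ the field $-1\pm\omega_w$ and gives $w$ the field $2g(1)$.

Keep $\omega$ fixed and regard $r_w:=Y_w+\omega_w$ as a function of $(x_w,y_w)$. By Lemma 11, $r_w/\nu$ is hard and $r_w=o(1)$ everywhere. Since $g''(1)<0$,
$$X_w=2g(1)-g(1-r_w)-g(1+r_w)=\Theta(r_w^2)\ge0 .\tag{5}$$
At the actual input $|r_w|\le n^{-2}$, and so $X_{\rm root}=o(1)$.

Condition on the rounds before $I$. The vector $\omega$ takes $n^{O(N)}$ values. So with probability at least $0.9$, the inputs $(x,y)$ that produce it have volume at least $n^{-O(N)}$. Apply Lemma 14 to the uniform law on these inputs. Together with Lemma 15, this gives with positive probability a rectangle that contains the actual input, has a constant answer, and has volume at least
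$$n^{-O(N)}M^{-\kappa NL/2}\ge M^{-\kappa NL}.$$
By Lemma 13(1) and (5), at some point of this rectangle all sites have $X_w\ge0$, and at least a quarter have $X_w\ge a_0$, where $a_0=\Theta(\nu^2)$.

Define $a_{j+1}:=bg(a_j)$. Concavity gives $g(pz)\ge p\,g(z)$ for $p\in[0,1]$ and $z\ge0$. By induction, a vertex $j$ levels above the sites has $X\ge p\,a_j$, where $p$ is the fraction of sites below it with $X_w\ge a_0$. Also $a_D\ge\min(\rho^Da_0,a^*)=a^*$ for large $n$. Thus $X_{\rm root}\ge a^*/4$ at this point.

The algorithm therefore gives the same answer on two valid sequences, one with mean root spin $o(1)$ and one with mean root spin at least $\tanh(a^*/4)$. This is impossible for $\varepsilon<\frac15\tanh(a^*/4)$. $\square$
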